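# ONE FROZEN OPPONENT STOPS MULTIPLICATIVE-WEIGHTS SELF-PLAY FROM CYCLING IN EVERY ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plain self-play cycles in zero-sum games. CoDA-R adds a pool of frozen opponents and plays each one only while it beats the learner, but its convergence comes from an implicit proximal step and holds even with an empty pool. We remove the implicit step and ask how many frozen opponents are then needed. For projected gradient, the answer is exactly the largest multiplicity of a nonzero eigenvalue of the game on its equilibrium face, which can be $(M-1)/2$ with $M$ pure strategies. For multiplicative weights, one opponent suffices in every game. Almost any opponent supported on the strategies used in equilibrium makes the last iterate converge to a Nash strategy, at a polynomial rate with an instance-dependent exponent. That support can be found during training. If the payoffs are rational, the opponent that plays strategy $i$ with probability proportional to $e^{i/M}$ on that support always works. The reason is arithmetic: the opponents that tie forever with some moving replicator orbit form finitely many proper subspaces, each spanned by the kernel of the game and by integer vectors.

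## 1 INTRODUCTION

A learner that takes gradient steps against itself in a two-player zero-sum game usually fails to reach equilibrium. Its continuous-time orbits recur, and its discrete steps drift outward (Akin & Losert, 1984; Mertikopoulos et al., 2018; Bailey & Piliouras, 2018). Theory mostly repairs this by changing the update. Large training systems also change the opponents, by mixing in frozen agents (Vinyals et al., 2019).

CoDA-R (Anonymous, 2027) gives a principled rule for the second repair. Its dual rule assigns weight only to pool members that currently beat the learner, and each such member pushes the learner toward the Nash set. The convergence theorem, however, rests on an implicit step, which is itself an equilibrium problem. The theorem shows that the pool does no harm, and leaves open what the pool can do by itself. We ask: **with an ordinary explicit step, how many frozen opponents does this dual rule need?**

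One might expect the answer to grow with the game. If the equilibrium is unique and fully mixed, each opponent beats the strategies on one side of a hyperplane through it. At least $M$ opponents are then needed to beat every non-Nash strategy. But the learner keeps moving, so an opponent need only beat it somewhere along its orbit. The question becomes whether an orbit can stay inside such a hyperplane forever. Our contributions are the following.

- **An exact count for projected gradient.** The number of opponents needed is an eigenvalue multiplicity, and it equals $(M-1)/2$ in Paley tournaments (§3).
- **One opponent for multiplicative weights.** Algorithm 1 uses a single opponent that changes finitely often. Its last iterate converges at a polynomial rate in every game, with no assumption of genericity, uniqueness or full support of the equilibrium (Theorem 5.5).
- **The structure of the exceptions.** We describe the pools that miss a replicator orbit (Theorem 5.2). This yields one explicit weight vector that works for all games with algebraic payoffs.

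Covering every game matters here. Random seat assignment turns an $n\times n$ matrix game into a symmetric game with $n^2$ strategies and rank at most $2n$, so a theorem about generic symmetric games would miss the main application.

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Changing the update.** Last-iterate convergence is known under optimism (Daskalakis & Panageas, 2019; Wei et al., 2021), under regularization toward a reference policy (Pérolat et al., 2021; Sokota et al., 2023), and for other revision dynamics (Zhang & Stella, 2026). We do not improve on their speed. We keep the plain update and bound the outside help it needs.

**Choosing the opponents.** Apart from CoDA-R, the closest work is Zhong et al. (2020), which builds on Kallio & Ruszczyński (1994). It takes explicit steps against the strongest member of a candidate set, and assumes that a vanishing gap against the candidates forces a saddle point. For a frozen pool, this is the kind of assumption that needs $M$ members in the example above. We need one member and no such assumption.

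**Damping and observability.** Stabilizing a conservative system through an output that detects every motion is classical (Jurdjevic & Quinn, 1978; Byrnes et al., 1991), and replicator learning is lossless in the required sense (Cheung & Piliouras, 2021). The difficulty is to verify detection. Hautus (1969) settles the linear case. Generic observability theorems such as that of Aeyels (1981) choose the output among all smooth functions, whereas ours must be linear and vanish at every equilibrium. Reductions for dissipative Lotka–Volterra systems (Duarte et al., 1998) use the interaction graph. Our argument applies to every payoff matrix. It combines a lemma of Ax (1971) and Rosenlicht (1976) with maximizing a log-likelihood on a variety, a device familiar from algebraic statistics (Catanese et al., 2006).

### 2.2 Preliminaries

We use the model of Anonymous (2027). Strategies lie in $X=\Delta_M$, and $x$ loses to $y$ at rate $\frac12+x^\top Sy$, where $S=-S^\top$ and $|S_{ij}|\le\frac12$. Exploitability is $\mathrm{Expl}(x)=\max_j(-Sx)_j$, so $z$ is Nash exactly when $Sz\ge0$.

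By Tucker (1956), some Nash strategy $z^\star$ satisfies $z^\star+Sz^\star>0$. Let $E$ be its support and $\bar S=S_{EE}$. Vectors in $\mathbb R^E$ are extended by zero when needed. For any Nash $z$, the numbers $z^\top Sz^\star$ and $z^{\star\top}Sz$ are nonnegative and sum to zero. Hence $z\in\Delta_E$ and $\bar Sz=0$. We call $\Delta_E$ the *equilibrium face*. Fix $\delta>0$ with $(Sz^\star)_j\ge\delta$ for all $j\notin E$. Let $J$ be the orthogonal projection of $\mathbb R^E$ onto $H=\{\xi:\mathbf 1^\top\xi=0\}$.

**The dual rule.** For a pool $P=\{y_1,\dots,y_N\}$, the lead of member $i$ is $\mu_i(x)=x^\top Sy_i$. Given $c>0$, CoDA-R sets
$$(w_1,\dots,w_N,w_m)=\Pi_{\Delta_{N+1}}(c\mu_1,\dots,c\mu_N,1).$$
Put $a=\sum_{i\le N}w_i$ and $b=\sum_{i\le N}w_i\mu_i$. Then
$$b\ge a^2/c,\qquad \mu_i\le\max(2/c,\,1/2)\,a. \tag{1}$$
The first bound follows from Lemma 5.1 of Anonymous (2027). The second is clear if $a=1$. Otherwise the projection threshold equals $a$, so $c\mu_i\le w_i+a\le2a$.

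**Explicit steps.** We evaluate the weights at the current point $x_k$ and set
$$v_k=\lambda_kx_k+\sum_iw_i(x_k)\,y_i,\qquad g_k=Sv_k .$$
The share $\lambda_k$ may be any number in $[1-a_k,1]$. The two endpoints correspond to Rules B and A of CoDA-R. Note that $\|v_k-x_k\|_1\le2a_k$, $\|g_k\|_\infty\le1$ and $x_k^\top g_k=b_k$. We compare
$$\text{(PG)}\quad x_{k+1}=\Pi_X(x_k-\gamma_kg_k),\qquad\qquad\text{(MW)}\quad x_{k+1,i}\propto x_{k,i}\,e^{-\gamma_kg_{k,i}},$$
where (MW) starts from a fully mixed $x_0$. Throughout, $\gamma_k=\gamma(k+1)^{-2/3}$ for an arbitrary $\gamma>0$, and $T_K=\sum_{k<K}\gamma_k=\Theta(K^{1/3})$. Constants $C$ may depend on the game, the pools, $c$, $\gamma$ and $x_0$, but not on the step index.

## 3 PROJECTED GRADIENT: ONE OPPONENT PER COPY OF A FREQUENCY

Let $B=J\bar SJ$. Let $\nu$ be the largest multiplicity of a nonzero complex eigenvalue of $B$, with $\nu=0$ if $B=0$.

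**Proposition 3.1** (Exact count for projected gradient)**.**

*(a) For almost every frozen pool of $\nu$ members of $\Delta_E$, (PG) converges to a Nash strategy from every start.*

*(b) For every frozen pool of fewer than $\nu$ members of $X$, and almost every $x_0\in\Delta_E$ near $z^\star$, (PG) stays bounded away from the Nash set.*

The proof is in Appendix A.4. When several planes rotate at the same speed, a small pool leaves some combination of them undamped.

### 3.1 Why Linearization Cannot Help Multiplicative Weights

Let $M\equiv3\pmod4$ be prime, and let $2S_{ij}$ be the Legendre symbol of $i-j$ modulo $M$. This is the Paley tournament, a generalization of rock–paper–scissors. It satisfies $S\mathbf 1=0$ and $S^2=-\frac14(MI-\mathbf 1\mathbf 1^\top)$. Thus $\nu=(M-1)/2$, the largest value possible.

At the uniform equilibrium, the self-play fields of (MW) and (PG) have the same linearization up to a factor $M$. For $M\ge7$, every single opponent therefore misses a rotating plane of the linearized dynamics. Any proof that one opponent suffices for (MW) must use its nonlinearity.

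## 4 MULTIPLICATIVE WEIGHTS: A POOL OF ONE

**Algorithm 1** One step of self-play with one opponent

**Require:** current strategy $x_k$, fixed weights $\omega\in(0,\infty)^M$, dual strength $c$

1. $E_k\leftarrow\{i:\sum_{s\le k}\gamma_sx_{s,i}\ge\sqrt{T_{k+1}}\}$ ▷ strategies still in use
2. $y\leftarrow\omega$ restricted to $E_k$ and normalized ▷ empty pool if $E_k=\emptyset$
3. $a_k\leftarrow\mathrm{clip}(\frac c2\,x_k^\top Sy,\,0,\,1)$ ▷ dual rule for one member
4. Take the step (MW) against $v_k=(1-a_k)x_k+a_ky$

### 4.1 Dual Side: Why the Opponent Is Masked

An opponent with mass outside $E$ loses to every strategy near $z^\star$. It receives no weight there and cannot damp small cycles. Lines 1–2 remove this mass without knowing $E$. If $E$ is known, one can freeze $y$ from the start.

### 4.2 Primal Side: Orbits and Blind Pools

Without pool weight, the two updates on the equilibrium face discretize
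$$\dot p=-J\bar Sp\quad\text{for (PG)},\qquad\qquad \dot p_i=-p_i(\bar Sp)_i\quad\text{for (MW)}. \tag{2}$$
We consider the first flow on the affine hull of $\Delta_E$. We consider the second, the replicator flow, on the relative interior of $\Delta_E$. In both cases $p$ is at rest exactly when $\bar Sp=0$, since $\bar Sp=\alpha\mathbf 1$ forces $\alpha=p^\top\bar Sp=0$.

Call a pool $P\subset\Delta_E$ **blind** for a flow if some nonconstant orbit satisfies $p(t)^\top\bar Sy=0$ for all $t$ and all $y\in P$.

## 5 THEORETICAL ANALYSIS

### 5.1 Energy Budget

Let $D(z,x)$ be $\mathrm{KL}(z\|x)$ for (MW) and $\frac12\|z-x\|^2$ for (PG). Let $m_k$ and $n_k$ be the masses of $x_k$ and $v_k$ outside $E$.

**Lemma 5.1** (Budget for explicit steps)**.** *For either update, any sequence of pools and any $z\in X$,*
$$D(z,x_{k+1})\le D(z,x_k)+\gamma_k(z^\top Sv_k-b_k)+C\gamma_k^2. \tag{3}$$
*Consequently,*
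$$\sum_k\gamma_k(a_k^2+m_k+n_k)<\infty,\qquad -\sum_{k<K}\gamma_k(Sv_k)_j\le C\quad\text{for all }j,K. \tag{4}$$
*Under (MW), $\inf_kx_{k,i}>0$ for each $i\in E$. In Algorithm 1, $E_k=E$ for all large $k$.*

The proof is in Appendix A.1. The implicit budget of CoDA-R also charges the movement of the policy, which is what stops cycles there. Inequality (3) has no such term, so the pool has to stop them.

### 5.2 Blind Pools Are Arithmetic

Call a subspace *rational* if it is spanned by integer vectors.

**Theorem 5.2** (Blind pools of the replicator flow)**.** *For every game there are finitely many rational subspaces $\Lambda_1,\dots,\Lambda_L\subseteq\mathbb R^E$ with the following properties. Each $Y_l=\ker\bar S+\Lambda_l$ is a proper subspace of $\mathbb R^E$. A pool $P\subset\Delta_E$ is blind if and only if $P\subset Y_l$ for some $l$.*

The proof is in Appendix A.2. An opponent $y$ ties with an orbit exactly when $\sum_iy_i\log p_i$ is conserved on it. We pass to an orbit with minimal Zariski closure and maximize this function on a compact slice of the closure. After subtracting a kernel vector from $y$, the function has zero differential on the whole closure. For a sum of logarithms, this forces integer monomials to be constant.

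Blind opponents need not be Nash. In the Paley game with $M=7$, the strategies that are constant on each of $\{0\}$, $\{1,2,4\}$ and $\{3,5,6\}$ form an invariant set. They all tie with every opponent that gives these classes the masses $\frac17,\frac37,\frac37$.

**Corollary 5.3** (Random and explicit opponents)**.** *Let $y$ be the normalized restriction of $\omega$ to $E$. In every game, $\{y\}$ is not blind for the replicator flow for an open set of $\omega$ of full measure. If the entries of $S$ are algebraic, this set contains $\omega_i=e^{i/M}$.*

The first claim holds because finitely many proper subspaces form a closed null set. For the second, each $Y_l$ is annihilated by a nonzero vector with algebraic entries, and $e^{1/M}$ is transcendental.

### 5.3 Convergence and Rates

**Theorem 5.4** (A pool that is not blind suffices)**.** *Run (MW) or (PG). Suppose that from some step on, the pool is a fixed $P\subset\Delta_E$ that is not blind for the corresponding flow. Then $x_k$ converges to a Nash strategy, and*
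$$\mathrm{Expl}(x_K)\le CK^{-\beta},$$
*where $\beta>0$ depends only on $S$, $P$ and the choice of update.*

The proof is in Appendix A.3. It first shows that most iterates are close to rest points, which need not be Nash in the full game. It then shows that the last iterate is close to the average of those rest points, which is nearly Nash. Together with Lemma 5.1 and Corollary 5.3, this gives the main result.

**Theorem 5.5** (One opponent suffices)**.** *Fix any game. For almost every $\omega$, and for all $c,\gamma>0$ and all fully mixed $x_0$, Algorithm 1 changes its opponent finitely often and converges to a Nash strategy, with $\mathrm{Expl}(x_K)=O(K^{-\beta})$ for some $\beta=\beta(S,\omega)>0$. If the payoffs are algebraic, this holds for $\omega_i=e^{i/M}$.*

One opponent is the minimum. With an empty pool and a fully mixed equilibrium, Jensen's inequality makes $\mathrm{KL}(z\|x_k)$ nondecreasing for every Nash $z$, so no non-Nash start converges to equilibrium (cf. Bailey & Piliouras, 2018).

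### 5.4 Version with Errors

**Proposition 5.6** (Estimated gradients and leads)**.** *Theorems 5.4 and 5.5 remain true if the gradient and the leads used at step $k$ have errors $O((k+1)^{-1/2})$.*

The proof is in Appendix A.5.

## 6 CONCLUSION

Under the dual rule of CoDA-R, a frozen pool can replace the implicit step. Projected gradient may need about $M/2$ members, while multiplicative weights needs at most one. The results concern normal-form games with decreasing step sizes, and our proof gives no explicit value for $\beta$. Finding the best exponent, and treating constant steps or one sampled game per step, remain open.

## REPRODUCIBILITY AND AI USE STATEMENT

The paper reports no experiments. Its text and proofs were produced by an AI system and have not been machine-checked. Appendix A contains the remaining proofs and states the outside results they use.

## REFERENCES

D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.*, 19, 1981.

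E. Akin and V. Losert. Evolutionary dynamics of zero-sum games. *J. Math. Biol.*, 20, 1984.

Anonymous. Coupled dual-adversarial regularized self-play. Submitted to *ICLR*, 2027.

J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

C. I. Byrnes, A. Isidori, and J. C. Willems. Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems. *IEEE Trans. Automat. Control*, 36, 1991.

F. Catanese, S. Hoşten, A. Khetan, and B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.*, 128, 2006.

Y. K. Cheung and G. Piliouras. Online optimization in games via control theory: Connecting regret, passivity and Poincaré recurrence. arXiv:2106.04748, 2021.

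C. Daskalakis and I. Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. *ITCS*, 2019.

P. Duarte, R. L. Fernandes, and W. M. Oliva. Dynamics of the attractor in the Lotka–Volterra equations. *J. Differential Equations*, 149, 1998.

M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 31, 1969.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

V. Jurdjevic and J. P. Quinn. Controllability and stability. *J. Differential Equations*, 28, 1978.

M. Kallio and A. Ruszczyński. Perturbation methods for saddle point computation. IIASA working paper, 1994.

P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

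J. Pérolat et al. From Poincaré recurrence to convergence in imperfect information games. *ICML*, 2021.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.*, 65, 1976.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.

A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.

O. Vinyals et al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. *Nature*, 575, 2019.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.

T. Zhang and L. Stella. Teaching an old dynamics new tricks: Regularization-free last-iterate convergence in zero-sum games via BNN dynamics. arXiv:2602.08938, 2026.

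Y. Zhong, Y. Zhou, and J. Peng. Efficient competitive self-play policy optimization. arXiv:2009.06086, 2020.

## A PROOFS

Besides textbook facts, we use the following results.

- **Whitney** (Milnor, 1968, Theorem 2.3). Let $f=(f_1,\dots,f_r)$ generate the ideal of all polynomials vanishing on a nonempty algebraic set in $\mathbb R^n$, and let $\rho$ be the largest rank of $df$ on that set. The points of rank $\rho$ form an analytic manifold of dimension $n-\rho$.
- **Ax–Rosenlicht** (Rosenlicht, 1976). Let $\mathbb F\supseteq\mathbb R$ be a field, let $\phi_j\in\mathbb F^\times$, and let $\alpha_j\in\mathbb R$ be linearly independent over $\mathbb Q$. If $\sum_j\alpha_j\,d\phi_j/\phi_j=0$ in the module of differentials $\Omega_{\mathbb F/\mathbb R}$, then each $\phi_j$ is algebraic over $\mathbb R$.
- **Semialgebraic sets** (Bochnak et al., 1998, Chapter 2). They are closed under projection, and each is a finite union of connected analytic submanifolds.
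- **Łojasiewicz** (Bierstone & Milman, 1988, Theorem 6.4). Let $F,G$ be analytic near a compact semialgebraic set on which $F=0$ implies $G=0$. Then $|G|^Q\le C|F|$ on that set for some $Q\ge1$.
- **Hoffman** (1952). The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.

### A.1 Lemma 5.1: The Budget

For (MW),
$$D(z,x_{k+1})-D(z,x_k)=\gamma_kz^\top g_k+\log\sum_ix_{k,i}e^{-\gamma_kg_{k,i}}.$$
Hoeffding's lemma bounds the logarithm by $-\gamma_kb_k+\gamma_k^2/2$, which gives (3).

For (PG), write $x_{k+1}=x_k-\gamma_kg_k-\tau_k\mathbf 1+\pi_k$ with $\pi_k\ge0$ and $\pi_k^\top x_{k+1}=0$. Expanding the square gives
$$\tfrac12\|x_{k+1}-z\|^2+\pi_k^\top z\le\tfrac12\|x_k-\gamma_kg_k-z\|^2 .$$
This yields (3), with the extra nonnegative term $\pi_k^\top z$ on the left.

Take $z=z^\star$ and use $z^{\star\top}Sv_k\le-\delta n_k$ and (1). Since $\sum_k\gamma_k^2<\infty$, telescoping shows that $D(z^\star,x_k)$ is bounded and that $\sum_k\gamma_k(n_k+a_k^2)<\infty$. For (PG) it also gives
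$$\sum_k\|(\pi_k)_E\|<\infty. \tag{5}$$
Either $a_k>\frac12$, or $\lambda_k\ge\frac12$ and so $n_k\ge m_k/2$. Hence $m_k\le2n_k+4a_k^2$, which completes the first part of (4). For the second part, telescope (3) with $z$ equal to the $j$th vertex.

Under (MW), boundedness of $\mathrm{KL}(z^\star\|x_k)$ keeps $x_{k,i}$ away from zero for $i\in E$. So $\sum_{s\le k}\gamma_sx_{s,i}$ is at least $T_{k+1}/C$ for $i\in E$, while by (4) it is bounded for $i\notin E$. Thus $E_k=E$ eventually. ■

### A.2 Theorem 5.2: Blind Pools

Let $\varphi_t$ be the flow of $\dot x_i=-x_i(\bar Sx)_i$ on the open positive orthant of $\mathbb R^E$, and let $\partial$ denote differentiation along it. For $y\in\mathbb R^E$ put $\Phi_y(x)=\sum_iy_i\log x_i$. Then
$$\partial\Phi_y=x^\top\bar Sy. \tag{6}$$
The flow conserves $\mathbf 1^\top x$ and $\Phi_{z^\star}$, so each orbit stays in a compact subset of the orthant. The flow is therefore defined for all $t$, and it is analytic.

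Let $O=\{p\in\Delta_E:p>0,\ \bar Sp\ne0\}$. If $O$ is empty, take $L=0$. For $p\in O$, let $I_p\subset\mathbb R[x]$ be the ideal of polynomials vanishing on the orbit of $p$, and let
$$Y_p=\{y\in\mathbb R^E:\ x^\top\bar Sy\in I_p\}.$$
This subspace contains $\ker\bar S$, and it is proper because $\bar Sp\neq0$. A pool is blind exactly when it lies in some $Y_p$.

The ring $\mathbb R[x]$ is Noetherian, so every $I_p$ lies in a maximal member of $\{I_q:q\in O\}$. Enlarging $I_p$ can only enlarge $Y_p$. In Steps 1–4, fix $p$ with $I=I_p$ maximal in this family. Write $Y=Y_p$, and let $V$ be the set of common zeros of $I$ in $O$.

**Step 1: every orbit in $V$ has ideal $I$.** The ideal $I$ is prime, because analytic functions of $t\in\mathbb R$ have no zero divisors. Also $\partial I\subseteq I$. For $q\in V$ and $f\in I$, all derivatives of $f(\varphi_tq)$ vanish at $t=0$, so $f\in I_q$. Maximality gives $I_q=I$. Thus $V$ is invariant, and a polynomial that vanishes on one orbit in $V$ belongs to $I$.

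**Step 2: ranks are constant on $V$.** Let $f=(f_1,\dots,f_r)$ generate $I$. For a subspace $A\subseteq Y$, let $\Phi_A$ list the functions $\Phi_y$ over a basis of $A$, and put $\Gamma=(f,\Phi_A)$. We claim that $d\Gamma$ has the same rank $\rho_A$ at all points of $V$.

By (6) and $\partial I\subseteq I$, there are polynomial matrices $R_1,R_2$ with $\partial f=R_1f$ and $\partial\Phi_A=R_2f$. Solving this linear system along the orbit of any $x>0$ gives
$$\Gamma(\varphi_tx)=\Psi_t(x)\Gamma(x),\qquad \Psi_t(x)=\begin{pmatrix}*&0\\ *&\mathrm{Id}\end{pmatrix},$$
with $\Psi_t$ smooth and invertible. The nonconstant entries of $\Psi_t$ multiply only $f$, which vanishes on $V$. Differentiating at $q\in V$ therefore gives
$$d\Gamma(\varphi_tq)\,d\varphi_t(q)=\Psi_t(q)\,d\Gamma(q).$$
So the rank is constant along each orbit in $V$. The minors of $d\Gamma$ are polynomials divided by monomials. By Step 1, a minor that vanishes on one orbit in $V$ vanishes on all of $V$. This proves the claim.

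For $A=\{0\}$, the minors of $df$ of order $\rho_0+1$ lie in $I$. Hence $\rho_0$ is the largest rank of $df$ on the real zero set of $I$. That set contains the orbit of $p$, so its vanishing ideal is exactly $I$. The set $V$ is relatively open in it, since $\mathbf 1^\top x-1\in I$. By Whitney's theorem, $V$ is a manifold with tangent spaces $\ker df(q)$.

**Step 3: maximizing on a compact slice.** Consider the positive $q\in\Delta_E$ that satisfy
$$\Phi_\kappa(q)=\Phi_\kappa(p)\quad\text{for all }\kappa\in\ker\bar S .$$
They form a compact set, because $\Phi_{z^\star}\to-\infty$ at the boundary of $\Delta_E$. This set contains no rest point $q$: the choice $\kappa=q$ would give $\mathrm{KL}(q\|p)=0$, whereas $\bar Sp\ne0$. Its intersection $W$ with the zero set of $I$ is thus a compact subset of $V$ containing $p$.

The set $W$ is a fiber of $\Phi_{\ker\bar S}|_V$, which has constant rank $\rho_{\ker\bar S}-\rho_0$ by Step 2. So $W$ is a manifold with tangent spaces $\ker df\cap\ker d\Phi_{\ker\bar S}$.

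Fix $y\in Y$, and let $q$ maximize $\Phi_y$ on $W$. Then $d\Phi_y(q)$ vanishes on the tangent space of $W$. So for some $\kappa\in\ker\bar S$, the vector $y'=y-\kappa\in Y$ has $d\Phi_{y'}(q)$ in the row space of $df(q)$. Step 2 with $A=\mathbb Ry'$ shows that $d(f,\Phi_{y'})$ has rank $\rho_0$ on all of $V$.

**Step 4: integer monomials.** Let $\mathbb F$ be the fraction field of $\mathbb R[x]/I$. A minor is zero in $\mathbb F$ exactly when it vanishes on $V$. So the Jacobians of $f$ and of $(f,\Phi_{y'})$ have the same rank over $\mathbb F$, and the row $(y'_i/x_i)_i$ is an $\mathbb F$-combination of the gradients of the $f_l$. Each $f_l$ is zero in $\mathbb F$. Therefore
$$\sum_iy'_i\,\frac{dx_i}{x_i}=0\quad\text{in }\Omega_{\mathbb F/\mathbb R}.$$

Choose a basis of the $\mathbb Q$-span of the entries of $y'$ and clear denominators. This gives $y'=\sum_j\alpha_j\ell^{(j)}$, with $\ell^{(j)}\in\mathbb Z^E$ and the $\alpha_j$ independent over $\mathbb Q$. For the monomials $\phi_j=x^{\ell^{(j)}}$, the identity reads $\sum_j\alpha_j\,d\phi_j/\phi_j=0$.

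By Ax–Rosenlicht, each $\phi_j$ is algebraic over $\mathbb R$. It thus takes finitely many values on the orbit of $p$, and by continuity it is constant there. By (6), $\ell^{(j)}\in Y$. Since $y\in Y$ was arbitrary,
$$Y=\ker\bar S+\mathrm{span}(Y\cap\mathbb Z^E). \tag{7}$$

**Step 5: finitely many subspaces suffice.** By (7), the set $U=\bigcup_{p\in O}Y_p$ is a countable union of subspaces $Y_p$ of the required form.

The set $U$ is also semialgebraic. Indeed, $y\in Y_p$ means that all the polynomials $\partial^j(x^\top\bar Sy)\in\mathbb R[x,y]$ vanish at $(p,y)$. Finitely many of them generate the same ideal, and $U$ is the projection of the resulting semialgebraic subset of $O\times\mathbb R^E$.

Write $U$ as a finite union of connected analytic submanifolds. By Baire's theorem, each has a nonempty open part inside one of the countably many subspaces. By analyticity, it lies in that subspace entirely. So finitely many of these subspaces, $Y_1,\dots,Y_L$, cover $U$.

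A real vector space is not a finite union of proper subspaces, so every $Y_p$ lies in some $Y_l$. Conversely, each $Y_l$ is itself some $Y_p$. ■

### A.3 Theorem 5.4: Convergence and Rate

**Step 1: reduction to the face.** For (MW), put $u_k=J\log(x_k)_E$ and $\chi=\mathrm{softmax}$. For (PG), put $u_k=J(x_k)_E$ and $\chi(u)=u+\mathbf 1/|E|$. In both cases $p_k=\chi(u_k)$ lies in $\Delta_E$, and $\|p_k-x_k\|_1=2m_k$. By Lemma 5.1, the sequence $u_k$ is bounded. It satisfies
$$u_{k+1}=u_k-\gamma_kJ\bar S\chi(u_k)+r_k,\qquad\|r_k\|\le C\gamma_k(a_k+m_k)+\|(\pi_k)_E\|, \tag{8}$$
where $\pi_k=0$ for (MW). The field $-J\bar S\chi$ is globally Lipschitz on $H$, and $\chi$ carries its flow to (2). By (4), (5) and Cauchy–Schwarz,
$$\sum_{k<K}\big(\gamma_k(a_k+m_k)+\|r_k\|\big)\le C\sqrt{T_K}. \tag{9}$$

**Step 2: the pool nearly ties on average.** Let $h_i(p)=p^\top\bar Sy_i$ for $y_i\in P$. Once the pool equals $P$, (1) gives $h_i(p_k)\le C(a_k+m_k)$. Pairing (8) with $y_i-z^\star\in H$ gives
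$$\gamma_kh_i(p_k)=(y_i-z^\star)^\top(u_{k+1}-u_k-r_k).$$
Hence $\big|\sum_{k<K}\gamma_kh_i(p_k)\big|\le C\sqrt{T_K}$. Since $|h|=2h^+-h$, we obtain
$$\sum_{k<K}\gamma_k|h_i(p_k)|\le C\sqrt{T_K}. \tag{10}$$

**Step 3: most iterates are nearly at rest.** Let $F(p)=\int_0^1\sum_ih_i(p(t))^2\,dt$, where $p(t)$ solves (2) from $p$. Both fields are polynomial, and their solutions from $\Delta_E$ exist for all time, so $F$ is analytic near $\Delta_E$. If $F(p)=0$, then by analyticity the orbit of $p$ ties with the pool forever.

Since $P$ is not blind, $F(p)=0$ implies $G(p)=0$ on $\Delta_E$, where $G=\|\bar Sp\|^2$ for (PG) and $G=\|\bar Sp\|^2\prod_ip_i$ for (MW). Under (MW), the entries of $p_k$ are bounded below. The Łojasiewicz inequality therefore gives $Q\ge1$, depending only on $F$ and $G$, such that
$$\|\bar Sp_k\|\le CF(p_k)^{1/Q}. \tag{11}$$

Split the steps into consecutive blocks $\mathcal K$, each with $1\le\sum_{k\in\mathcal K}\gamma_k\le1+\gamma$. For a block with first index $s$, set
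$$\varepsilon_{\mathcal K}=\gamma_s+\sum_{k\in\mathcal K}\Big(\|r_k\|+\gamma_k\sum_i|h_i(p_k)|\Big).$$
Let $p(t)$ solve (2) from $p_s$. The recursion (8) is a perturbed Euler scheme over a bounded time. Grönwall's inequality thus gives
$$\|p_k-p(t)\|\le C\varepsilon_{\mathcal K}\quad\text{for }k\in\mathcal K,\ \ T_k-T_s\le t\le T_{k+1}-T_s .$$
It also gives $\|p(t)-p_s\|\le C\|\bar Sp_s\|$ throughout the block. The first bound, with $h_i^2\le C|h_i|$, shows $F(p_s)\le C\varepsilon_{\mathcal K}$. Both bounds and (11) then give
$$\sum_{k\in\mathcal K}\gamma_k\|\bar Sp_k\|\le C\big(\varepsilon_{\mathcal K}^{1/Q}+\varepsilon_{\mathcal K}\big).$$

At most $T_K+1$ blocks meet $\{0,\dots,K-1\}$, and they end by time $T_K+1+\gamma$. The terms $\gamma_s$ are summable over blocks, since each after the first is at most the sum of $\gamma_k^2$ over the preceding block. So (9) and (10) give $\sum\varepsilon_{\mathcal K}\le C\sqrt{T_K}$ over these blocks. With $\theta=1/(2Q)$, Jensen's inequality yields
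$$\sum_{k<K}\gamma_k\|\bar Sp_k\|\le CT_K^{1-\theta}. \tag{12}$$

**Step 4: from most iterates to the last.** We use points near earlier iterates as comparators, in the spirit of Shamir & Zhang (2013). Let $z_k$ be the point of $\Delta_E\cap\ker\bar S$ nearest to $p_k$. Hoffman's bound, (9) and (12) give
$$\sum_{k<K}\gamma_k\big(\|z_k-x_k\|_1+\|z_k-v_k\|_1\big)\le CT_K^{1-\theta}. \tag{13}$$
Moreover $D(z_k,x_k)\le C\|z_k-x_k\|_1$. For (MW), this follows from $\log t\le t-1$ and the lower bound on $(x_k)_E$.

Put $Z_s=\sum_{k\le s}\gamma_kz_k$. By (4) and (13),
$$-(SZ_s)_j\le CT_K^{1-\theta}\quad\text{for all }j\text{ and all }s<K. \tag{14}$$
Since $(SZ_s)_j=0$ for $j\in E$,
$$Z_s^\top Sv_s=-\sum_{j\notin E}v_{s,j}(SZ_s)_j\le CT_K^{1-\theta}\,n_s .$$

Sum (3) with $z=z_k$ over the steps $k,\dots,K-1$. Multiply by $\gamma_k$ and sum over $k<K$. This gives
$$\sum_{k<K}\gamma_kD(z_k,x_K)\le\sum_{k<K}\gamma_kD(z_k,x_k)+\sum_{s<K}\gamma_sZ_s^\top Sv_s+C\sum_{s<K}\gamma_s^2T_{s+1}. \tag{15}$$
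The first sum on the right is $O(T_K^{1-\theta})$ by (13). The second is at most $CT_K^{1-\theta}$, because $\sum_s\gamma_sn_s<\infty$. The third is $O(1+\log K)$.

Let $\bar z=Z_{K-1}/T_K$. Convexity of $D$ in its first argument gives $D(\bar z,x_K)\le CT_K^{-\theta}$. Hence $\|\bar z-x_K\|_1\le CT_K^{-\theta/2}$, using Pinsker's inequality for (MW). By (14), $\mathrm{Expl}(\bar z)\le CT_K^{-\theta}$. Exploitability is Lipschitz, so
$$\mathrm{Expl}(x_K)\le CT_K^{-\theta/2}\le CK^{-\theta/6}.$$

**Step 5: the whole sequence converges.** Any limit point $z$ is Nash, so $z^\top Sv_k\le0$. By (3), the quantity $D(z,x_k)+C\sum_{s\ge k}\gamma_s^2$ is nonincreasing. It tends to zero along a subsequence, so $x_k\to z$. ■

### A.4 Proposition 3.1: The Count for Projected Gradient

**(a)** With $\xi=p-z^\star$, the flow is $\dot\xi=-B\xi$, and the lead of $y_i$ is $\xi^\top B(y_i-z^\star)$. Expand a nonconstant orbit in eigenvectors of $B$. Distinct exponentials are linearly independent, so a blind pool admits an eigenvector $\zeta$ with nonzero eigenvalue and $\zeta^\top(y_i-z^\star)=0$ for all $i$. This is the Hautus test.

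Take an eigenspace for a nonzero eigenvalue, of dimension $d\le\nu$, with basis matrix $R$. Since $R^\top J=R^\top$ has rank $d$, the determinant of $R^\top[y_1-z^\star,\dots,y_d-z^\star]$ is a nonzero polynomial on $\Delta_E^{\,\nu}$. For almost every pool, all these determinants are nonzero. Such a pool is not blind, and Theorem 5.4 applies.

**(b)** Choose an eigenvalue $\sigma\ne0$ of multiplicity $\nu$. It is purely imaginary. Since $N<\nu$, it has an eigenvector $\zeta$ with $\zeta^\top Sy_i=0$ for all $i$.

Suppose $x_k\in\Delta_E$ and $\xi_k=x_k-z^\star$ is small. No opponent beats $z^\star$, so (1) gives $a_k\le c\max_i\mu_i^+\le C\|\xi_k\|$. Hence $g_k=Sz^\star+O(\|\xi_k\|)$. This vector is small on $E$ and at least $\delta/2$ off $E$. The projection therefore returns a point of $\Delta_E$, with
$$\xi_{k+1}=\xi_k-\gamma_kJ(g_k)_E .$$
Because $\xi_k^\top g_k=b_k-z^{\star\top}Sv_k\ge0$, we get $\|\xi_{k+1}\|^2\le(1+C\gamma_k^2)\|\xi_k\|^2$. The product of these factors is finite. By induction, these formulas hold at every step if $\xi_0$ is small enough.

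The pool terms vanish against $\zeta$, and $\zeta^\top B=-\sigma\zeta^\top$. So
$$\zeta^\top\xi_{k+1}=(1+\gamma_k\lambda_k\sigma)\,\zeta^\top\xi_k .$$
Thus $|\zeta^\top\xi_k|\ge|\zeta^\top\xi_0|$, which is positive for almost every start. Every Nash $z$ has $B(z-z^\star)=0$, and hence $\zeta^\top(z-z^\star)=0$. The iterates therefore stay bounded away from the Nash set. ■

### A.5 Proposition 5.6: Errors

The dual rule is Lipschitz in the leads. So each step is a step with the exact weights and an admissible share, plus a gradient error $O((k+1)^{-1/2})$. This adds $C\gamma_k(k+1)^{-1/2}$ to the right side of (3) and to the bound on $r_k$ in (8).

These terms are summable, so (4), (5), (9) and the remaining conclusions of Lemma 5.1 still hold. In (15) they add
$$C\sum_{s<K}\gamma_s(s+1)^{-1/2}\,T_{s+1}=O\big(\sqrt{T_K}\big),$$
which is within the bound already obtained. In Step 5 of Appendix A.3, add their tail sum to the nonincreasing quantity. ■
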